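# The Iterated-Logarithm Cost of Memoryless Finite-Bit Quantization in Sub-Gaussian Toeplitz Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Yang estimate a $d\times d$ Toeplitz covariance matrix from $n$ samples that are read on a ruler and quantized to $k$ bits per entry. Quantization enlarges their error bound by a factor of order up to $1+4^{-k}\log n$. We determine how far this factor can be reduced. We allow any estimator and any memoryless quantizer that is common to all entries and hides its dither from the estimator. The data are sub-Gaussian, with bounded scale and concentrated quadratic forms. For $k\ge2$, accuracies $e^{-d}\le\epsilon\le d^{-2}$, and rulers whose coverage coefficient has the smallest possible order, the optimal factor is of order
$$\big(\log^{(J)}n\cdot\log^{(J+1)}n\big)^{1/3},\qquad J=2^{k-1}-1,$$
where $\log^{(i)}$ is the $i$-fold logarithm, floored at one. Thus two bits cost $(\log n\,\log\log n)^{1/3}$, and no fixed number of bits gives the rate $n^{-1/2}$. The hard distributions are close to Gaussian white noise. For exactly Gaussian data, we prove an iterated-logarithm lower bound for lag-averaging estimators.

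## I. Introduction

Many array processing methods begin by estimating the Toeplitz covariance matrix $T=\mathrm{Toep}(a_0,\dots,a_{d-1})$ of a stationary signal. This step has three costs: the number $n$ of samples (vector sample complexity, VSC), the number of entries read from each sample (entry sample complexity, ESC), and the number $k$ of bits kept per entry (resolution).

Xu and Yang [1] studied these costs together. They read the entries on a ruler $R$, apply a uniform $k$-bit quantizer with triangular dither, and average products along each diagonal. Their guarantee, with probability $1-\delta$, has the form
$$\|T-\hat T\|_2\lesssim\Big(\|T\|_2+a_0\,4^{-k}\log\frac{n|R|}{\delta}\Big)\sqrt{\frac{\phi(R)\log(d/\delta)}{n}},\tag{1}$$
where $\phi(R)$ is the coverage coefficient. The term $4^{-k}\log(n|R|/\delta)$ produces their trade-off between VSC and resolution. Their lower bound does not involve $k$, so it leaves open whether any part of this term is necessary.

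Although (1) is stated for Gaussian data, the purpose of dithering is to avoid relying on the shape of the distribution, and [1] also has sub-Gaussian data in view. We therefore ask what the best memoryless $k$-bit quantizer and the best estimator can achieve when that shape is unknown.

### A. Relations to Prior Art

Eldar et al. [2] analyzed ruler-based estimation without quantization. Triangular dither [3] was applied to covariance estimation in [4], with an unbounded alphabet. The two-bit estimators for sub-Gaussian data in [5], [6] use a dither of width at least of order $\sqrt{\log n}$. As in (1), their error bounds lose a logarithmic factor.

The closest recent work is by Cheng and Chen [7]. For Gaussian data near white noise, balanced rulers and large enough $n$, they show that the minimax rate is $\sqrt{\phi(R)\log d/n}$. They attain it with one bit per entry by inverting a Gaussian link function. Their lower bound, like those in [1], [2], is proved for unquantized data. Their upper bound shows that a growing cost of resolution can appear near white noise only if the law is not exactly Gaussian or the estimator is restricted. We treat both situations.

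Several ideas below come from elsewhere.

- Quantizer ranges that grow as a tower of exponentials are due to Mayekar and Tyagi [8], who used them to compress gradients.
- Unbiased rounding to the vertices of a polytope is the principle of dual quantization [9].
- The duality between two-point testing and bias–variance trade-offs is developed in [10], [11].
- Fano's inequality over frequencies is used for Toeplitz matrices in [7], [12].

To our knowledge, the cube-root design and the lower bounds over all $k$-bit quantizers are new.

### B. Our Contributions

*1) A better quantizer.* We round the pair $(x,x^2)$ without bias to $2^k$ asymmetrically placed points in the plane. When $\mathrm{polylog}(d/\delta)\le n$ and $\log(nd/\delta)\le d$, this replaces $4^{-k}\log(n|R|/\delta)$ in (1) by a cube root of iterated logarithms (Theorem 7). The result includes all Gaussian data.

*2) A matching lower bound.* On the sub-Gaussian class of Definition 3, no common memoryless quantizer and no estimator does better (Theorem 10). The bounds agree up to constants for $e^{-d}\le\epsilon\le d^{-2}$ on the rulers $R_\alpha$ of [1], [2] with fixed $\alpha<1$ (Corollary 11).

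*3) Known-variance and Gaussian cases.* If $a_0$ is known, the optimal factor in the same setting is $\log^{(2^{k-1})}n$ (Theorem 13). On exactly Gaussian data, lag-averaging estimators such as that of [1] lose at least this factor in root mean square error, whatever memoryless quantizer they use (Theorem 14).

The table gives the orders of the factors in the regime of Corollary 11.

| $k$ | Bound (1) | Optimal | Optimal with $a_0$ known |
|---|---|---|---|
| 2 | $\log n$ | $(\log n\,\log\log n)^{1/3}$ | $\log\log n$ |
| 3 | $\log n$ | $(\log^{(3)}n\,\log^{(4)}n)^{1/3}$ | $\log^{(4)}n$ |
| 4 | $\log n$ | $(\log^{(7)}n\,\log^{(8)}n)^{1/3}$ | $\log^{(8)}n$ |

### C. Notations

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_{L^p}$, $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ have their usual meanings [13]. The standard normal law is $\gamma$, and $\|f\|_1=\int|f|\,d\gamma$. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve universal positive constants, which in particular do not depend on $k$.

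For $t\ge1$, put $\ell_0(t)=t$ and $\ell_{i+1}(t)=\max\{1,\log\ell_i(t)\}$. Throughout,
$$J=2^{k-1}-1,\qquad\Lambda_k(t)=\big(\ell_J(t)\,\ell_{J+1}(t)\big)^{1/3},$$
so that $2^k=2J+2$. Induction on $i$ and the inequality $\log^2t\le t$ give
$$\ell_i(t^p)\le p\,\ell_i(t)\quad(i\ge1,\ p\ge1),\qquad\ell_{J+1}(t)\le\Lambda_k(t).\tag{2}$$

### D. Organization

Section II fixes the model, and Section III constructs the estimator. Section IV states the main bounds, and Section V treats the two special cases. Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Rulers

**Definition 1.** For $d\ge2$ and $R\subset\{1,\dots,d\}$, let $m=|R|$ and $R_s=\{(i,j)\in R^2:j-i=s\}$. The set $R$ is a *ruler* if $R_1,\dots,R_{d-1}$ are nonempty. Its *coverage coefficient* is $\phi(R)=\sum_{s=1}^{d-1}|R_s|^{-1}$.

Since $\sum_{s\ge1}|R_s|=\binom m2$, every ruler has $m\ge\sqrt d$ and, by Cauchy–Schwarz, $\phi(R)\ge d^2/m^2$. We call $R$ *$K$-efficient* if $\phi(R)\le Kd^2/m^2$.

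The rulers $R_\alpha$ of [1], [2] have $m\le2d^\alpha$ and $\phi(R_\alpha)\lesssim d^{2-2\alpha}+d^{1-\alpha}\log d$. For $\alpha\in[1/2,1)$, they are therefore $K$-efficient with $K$ depending only on $\alpha$.

### B. Memoryless Quantization

**Definition 2.** A *$k$-bit quantizer* $W$ is a family of at most $2^k$ measurable functions $w_y:\mathbb R\to[0,1]$ with $\sum_yw_y=1$. On input $x$, it outputs $y$ with probability $w_y(x)$, using fresh randomness for every entry. For a real function $u$ of the output, we write
$$Wu(x)=\sum_yu(y)w_y(x).$$

The estimator knows $W$ and sees only the outputs. The definition allows any thresholds and any i.i.d. dither hidden from the estimator. It includes the finite-bit quantizer of [1] and the non-adaptive two-bit quantizers of [5], [6]. It excludes quantizers that change from sample to sample.

### C. Classes of Distributions

**Definition 3.** The class $\mathcal P(\sigma,\kappa)$ consists of the zero-mean laws on $\mathbb R^d$ with Toeplitz covariance $T$ such that
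$$\max_j\|x_j\|_{\psi_2}\le\sigma,\qquad\|T\|_2\le\kappa,\qquad\|\boldsymbol x^\top M\boldsymbol x-\mathrm{tr}(MT)\|_{\psi_1}\le\kappa\|M\|_F$$
for all symmetric $M$. The class $\mathcal G$ consists of the zero-mean laws $P$ with Toeplitz covariance and $\chi^2(P\,\|\,\mathcal N(0,I_d))\le1$. Its subclass $\mathcal G_1$ further requires each $x_j$ to have law $\gamma$.

By the Hanson–Wright inequality [13], $\mathcal N(0,T)\in\mathcal P(C\sqrt{a_0},C\|T\|_2)$. For $P\in\mathcal G$, Cauchy–Schwarz gives $\|F\|_{L^p(P)}\le\sqrt2\,\|F\|_{L^{2p}(\gamma^{\otimes d})}$ for every $F$ and $p\ge1$. Applying this to linear and quadratic forms shows that
$$\mathcal G_1\subset\mathcal G\subset\mathcal P(K_0,K_0)\tag{3}$$
for a universal constant $K_0$.

## III. Finite-Bit Toeplitz Covariance Estimation

### A. Problem Description

**Problem 4.** Let $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(n)}$ be i.i.d. For $j\in R$, the entry $x_j^{(l)}$ passes through a $k$-bit quantizer $W$, and its output $y_j^{(l)}$ is observed. A possibly randomized estimator $\hat T$ is *$\epsilon$-accurate* on a class if $\mathbb P\{\|T-\hat T\|_2\le\epsilon\}\ge3/4$ for every law in the class. Find the *optimal VSC*, that is, the least $n$ for which some quantizer admits an $\epsilon$-accurate estimator. The quantizer may depend on $n$, $\epsilon$, $R$ and the class.

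### B. The Ladder Quantizer and the Estimator

The off-diagonal entries of $T$ call for an unbiased version of $x$, and the diagonal calls for one of $x^2$. We therefore label each output by a point $(u,v)$ in the plane and arrange for its mean to be $(x,x^2)$.

Fix $N\ge4$, and write $\ell_i=\ell_i(N)$ and $H_i=8\ell_i$. If $\ell_i\le e$ for some $1\le i<J$, we replace $J$ in the construction by the first such $i$. This uses fewer outputs and changes $\ell_J$ and $\ell_{J+1}$ by a factor of at most $e$. It ensures that $\ell_i\ge2\ell_{i+1}$ for $1\le i<J$, and hence $\sum_{i=1}^J\ell_i^{-1}\le2$.

**Definition 5.** Let $k\ge2$, $b_-=4\sqrt{H_{J+1}}$ and $b_+=\max\{b_-,(H_J/b_-)^{1/3}\}$. The *ladder quantizer* has the $2J+2$ outputs
$$(-b_-,0),\quad(b_+,0),\quad(2H_J/b_+,\,2H_J),\quad(-2H_J,\,2H_J),\quad(\pm H_i,H_i)\ \ (1\le i<J).$$
It acts as follows.

1. If $x^2\le H_J$, it outputs $(2H_J/b_+,2H_J)$ with probability $\theta x^2/(2H_J)$ and $(-2H_J,2H_J)$ with probability $(1-\theta)x^2/(2H_J)$. Here $\theta=1$ if $-b_-/4\le x\le b_+$. Otherwise $\theta$ solves $\theta/b_+-(1-\theta)=1/x$.
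2. If $H_{i+1}<x^2\le H_i$ with $1\le i<J$, it outputs $(\pm H_i,H_i)$ with probability $(x^2\pm x)/(2H_i)$.

In both cases, the remaining probability is split between $(-b_-,0)$ and $(b_+,0)$ so that $Wu(x)=x$. If $x^2>H_1$, the output is $(b_+,0)$.

**Lemma 6.** *The ladder quantizer is well defined, and $|u|,|v|\le2H_1$. For $x^2\le H_1$, it satisfies $Wu(x)=x$ and $Wv(x)=x^2$. If $\|X\|_{\psi_2}\le1$, then*
$$\big\|W(u^2)(X)\,\mathbb 1_{\{X^2\le H_1\}}\big\|_{L^2}\lesssim\Lambda_k(N),\qquad\mathbb E\big[W(v^2)(X)\,\mathbb 1_{\{X^2\le H_1\}}\big]\lesssim\ell_J(N).$$

*Proof.* See Appendix A. ∎

The cube root balances two costs. Rounding between the two bottom points costs about $b_+b_-$ in variance, while supplying the height $x^2$ costs about $H_J/b_+^2$.

For data in $\mathcal P(\sigma,\kappa)$, we quantize $x_j^{(l)}/\sigma$ and set $\hat T=\mathrm{Toep}(\hat a_0,\dots,\hat a_{d-1})$, where
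$$\hat a_0=\frac{\sigma^2}{nm}\sum_{l=1}^n\sum_{j\in R}v(y_j^{(l)}),\qquad\hat a_s=\frac{\sigma^2}{n|R_s|}\sum_{l=1}^n\sum_{(i,j)\in R_s}u(y_i^{(l)})\,u(y_j^{(l)})\quad(s\ge1).\tag{4}$$

## IV. Non-asymptotic Performance Analysis

### A. Upper Bound

**Theorem 7.** *Let $k\ge2$, $0<\delta\le1/2$ and $N=nd/\delta$, and assume $n\ge\log^7N$. For every ruler and every law in $\mathcal P(\sigma,\kappa)$, the estimator (4) satisfies, with probability at least $1-\delta$,*
$$\|T-\hat T\|_2\lesssim\big(\kappa+\sigma^2\Lambda_k(N)\big)\sqrt{\frac{\phi(R)\log(d/\delta)}{n}}+\sigma^2\sqrt{\frac{\ell_J(N)\log(d/\delta)}{nm}}.$$

*Proof.* As in [1], [2], we bound a trigonometric polynomial on a grid. The main term must depend on the variance of the quantization noise, which is much smaller than its range. See Appendix B. ∎

Since $m\phi(R)\ge d$, the last term can be dropped when $\ell_J(N)\le d$. For Gaussian data, $\kappa\asymp\|T\|_2$ and $\sigma^2\asymp a_0$, which gives the announced improvement of (1).

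### B. Lower Bound

The lower bound rests on two lemmas. In both, $X\sim\gamma$, and $Y$ is the output of the quantizer on input $X$. The first shows that the variance in Lemma 6 cannot be reduced.

**Lemma 8.** *Let $N\ge5$, let $W$ be a $k$-bit quantizer, and suppose $\|Wu-x\|_1\le1/N$.*

*(a) Then $\mathrm{Var}\,u(Y)\gtrsim\ell_{J+1}(N)$.*

*(b) If $k\ge2$ and some $v$ satisfies $\|Wv-x^2\|_1\le1/N$, then $\mathrm{Var}\,u(Y)\gtrsim\Lambda_k(N)$.*

*Proof.* A small variance forces one level into each of $2J+2$ disjoint intervals, which uses up the alphabet. The constraint on $v$ then reduces to one on the four innermost levels. See Appendix C. ∎

The second lemma extracts such functions from an arbitrary accurate estimator.

**Lemma 9.** *Let $d\ge9$, $0<\epsilon\le10^{-3}$ and*
$$V_0=\frac{19\,\epsilon m}{d}\sqrt{\frac{n}{\log d}}.$$

*(a) Suppose each position $j\in R$ has its own quantizer $W_j$, and some estimator is $\epsilon$-accurate on $\mathcal G_1$. Then for some $j$ there is a function $u$ with $\|W_ju-x\|_1\le3\sqrt\epsilon$ and $\mathrm{Var}\,u(Y)\le V_0$.*

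*(b) Suppose all positions use $W$, and some estimator is $\epsilon$-accurate on $\mathcal G$. Then there are a function $v$ and a number $\beta$ with*
$$\|Wv+\beta x-x^2\|_1\le3\epsilon\sqrt d,\qquad|\beta|\lesssim\epsilon\big(\sqrt d+\sqrt{nm}\big).$$

*Proof.* See Appendix D. ∎

**Theorem 10.** *Let $d\ge9$, $0<\epsilon\le10^{-3}$, and let $R$ be any ruler.*

*(a) Let $k\ge1$. Even if each position has its own $k$-bit quantizer, $\epsilon$-accuracy on $\mathcal G_1$ requires*
$$n\gtrsim\ell_{J+1}(1/\epsilon)^2\,\frac{d^2\log d}{m^2\epsilon^2}.$$

*(b) Let $k\ge2$ and $\epsilon\le d^{-2}$. If all positions use the same $k$-bit quantizer, $\epsilon$-accuracy on $\mathcal G$ requires*
$$n\gtrsim\Lambda_k(1/\epsilon)^2\,\frac{d^2\log d}{m^2\epsilon^2}.$$

*Proof.* Take $u$ from Lemma 9(a). Since $3\sqrt\epsilon\le\epsilon^{1/4}\le1/5$, Lemma 8(a) and (2) give $V_0\gtrsim\ell_{J+1}(1/\epsilon)$. This is (a).

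For (b), we must show that $V_0\gtrsim\Lambda_k(1/\epsilon)$. By (a), we may assume that $\epsilon$ is below any fixed constant. We may also assume $V_0\le\log(1/\epsilon)$, since otherwise there is nothing to prove. From $m\ge\sqrt d$ and $d\le\epsilon^{-1/2}$,
$$\epsilon\sqrt{nm}=\frac{V_0\,d\sqrt{\log d}}{19\sqrt m}\le\epsilon^{-3/8}\log^2(1/\epsilon).$$
With $v$ and $\beta$ from Lemma 9(b), it follows that
$$\|W(v+\beta u)-x^2\|_1\le3\epsilon\sqrt d+3|\beta|\sqrt\epsilon\le C\epsilon^{1/8}\log^2(1/\epsilon)\le\epsilon^{1/10}.$$
Lemma 8(b) with $N=\epsilon^{-1/10}$, together with (2), completes the proof. ∎

### C. Trade-off among VSC, ESC and Resolution

**Corollary 11.** *Fix $K\ge K_0$. Let $k\ge2$, $d\ge32$ and $e^{-d}\le\epsilon\le d^{-2}$, and let $R$ be $K$-efficient. Up to factors depending only on $K$, the optimal VSC on $\mathcal P(K,K)$ is*
$$\Big(\ell_J(1/\epsilon)\,\ell_{J+1}(1/\epsilon)\Big)^{2/3}\,\frac{d^2\log d}{m^2\epsilon^2}.$$

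*Proof.* The lower bound follows from Theorem 10(b) and (3).

For the upper bound, take $\delta=1/4$ and $n=\lceil C_1\Lambda_k(1/\epsilon)^2\phi(R)\log d/\epsilon^2\rceil$ with $C_1$ large. Then $N\le4n^2$, so $n\ge\log^7N$. Also $N\le\epsilon^{-C\log C_1}$. Hence (2) gives $\Lambda_k(N)\lesssim\Lambda_k(1/\epsilon)\log C_1$ and $\ell_J(N)\lesssim d\log C_1$. Theorem 7 bounds the error by $C_K\,\epsilon\log C_1/\sqrt{C_1}$, which is at most $\epsilon$ for large $C_1$. ∎

**Remark 12.** Let $\log^*t$ be the least $i$ with $\ell_i(t)=1$. In the setting of Corollary 11, the VSC has the unquantized order $\phi(R)\log d/\epsilon^2$ if and only if
$$2^k\ge2\log^*(1/\epsilon)-O(1).$$
For $T$ near $I_d$, the bound (1) reaches that order only when $2^k\gtrsim\sqrt{\log n}$.

If $k'$ fresh random bits per entry are shared with the estimator, they can be counted as part of the output. Theorem 10 then holds with $k+k'$ in place of $k$.

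## V. Known-Variance and Gaussian Cases

### A. Known-Variance Case

When $a_0$ is known, the coordinate $v$ is unnecessary. For $x^2\le H_1$, let $i\le J+1$ be the largest index with $x^2\le H_i$, and round $x$ without bias to $u=\pm\sqrt{H_i}$. For $x^2>H_1$, output $\sqrt{H_1}$. We use (4) for $s\ge1$ and put $\hat a_0=a_0$.

**Theorem 13.** *Let $k\ge1$. Under the other assumptions of Theorem 7, this estimator satisfies, with probability at least $1-\delta$,*
$$\|T-\hat T\|_2\lesssim\big(\kappa+\sigma^2\ell_{J+1}(N)\big)\sqrt{\frac{\phi(R)\log(d/\delta)}{n}}.$$
*Suppose also that $K\ge K_0$, $R$ is $K$-efficient, $d\ge9$ and $\epsilon\le\min\{10^{-3},d^{-1/K}\}$. Up to factors depending only on $K$, the optimal VSC on the laws in $\mathcal P(K,K)$ with $a_0=1$ is*
$$\ell_{J+1}(1/\epsilon)^2\,\frac{d^2\log d}{m^2\epsilon^2}.$$

*Proof.* The error bound is proved in Appendix B. The second claim follows from it and Theorem 10(a), as in Corollary 11. ∎

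### B. Gaussian Case

Call a symmetric Toeplitz estimator *lag-averaging* if its entries $\hat a_s$, $s\ge1$, have the form (4) with $\sigma=1$, for some $k$-bit quantizer $W$ and some function $u$. Its diagonal is arbitrary. The finite-bit estimator of [1] is of this type.

**Theorem 14.** *Let $k\ge1$, $0<\epsilon\le10^{-3}$, and let $R$ be any ruler. Suppose a lag-averaging estimator satisfies $\mathbb E\|T-\hat T\|_2^2\le\epsilon^2$ under $\mathcal N(0,T)$ for every Toeplitz covariance matrix with $a_0=1$ and $\|T\|_2\le2$. Then*
$$n\gtrsim\ell_{J+1}(1/\epsilon)^2\,\phi(R)/\epsilon^2.$$

*Proof.* See Appendix E. ∎

## VI. Conclusion

The resolution term in (1) can be reduced to a cube root of iterated logarithms. In the setting of Corollary 11, it can be reduced no further. These results concern orders of growth, and we have not optimized constants or tested the quantizer numerically.

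For unknown variance, the optimal factor is not determined here outside $e^{-d}\le\epsilon\le d^{-2}$. For the full ruler, our bounds on the VSC differ by a factor $\log d$. The lower bounds do not cover time-varying quantizers, or dithers known to the estimator with unlimited precision.

## Appendix

### A. Proof of Lemma 6

In case 1 of Definition 5, if $x>b_+$ or $x<-b_-/4\le-1$, then $1/x\in[-1,1/b_+]$. Hence $\theta\in[0,1]$. In case 2, the probabilities are nonnegative because $|x|\ge1$, and their sum is at most one. In both cases $Wv(x)=x^2$.

Let $r$ be the amount that the two bottom points must contribute to $Wu(x)$. Then $r=0$, except in case 1 with $-b_-/4\le x\le b_+$. There, since $b_-\le b_+$,
$$r=x-x^2/b_+\in[-b_-/2,\ b_+/2].$$
The remaining probability in case 1 is at least $1/2$, so the required split exists.

Suppose $x^2\le H_{J+1}$. Then $|x|\le b_-/4$, $\theta=1$ and $|r|\le b_-/2$. At both bottom points, $u^2=b_+b_-+(b_+-b_-)u$. Using $b_+^3\ge H_J/b_-$, we obtain
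$$W(u^2)(x)\le\frac{2H_Jx^2}{b_+^2}+2b_+b_-\le2(1+x^2)\,b_+b_-.$$
By (2), $b_+b_-=\max\{b_-^2,(H_Jb_-^2)^{1/3}\}\lesssim\Lambda_k(N)$.

Next, $b_+\le4\sqrt{H_J}\le2H_J$. Thus on the shell $H_{i+1}<x^2\le H_i$, $1\le i\le J$, every possible output has $|u|,|v|\le2H_i$. Moreover,
$$\mathbb P\{X^2>H_{i+1}\}\le2e^{-8\ell_{i+1}}\le2\ell_i^{-8}.\tag{5}$$
The shells therefore add at most $C\sum_{i=1}^J\ell_i^2\ell_i^{-4}\le C$ to either quantity in the lemma. Finally, $W(v^2)(x)=2H_Jx^2$ for $x^2\le H_{J+1}$. Both bounds follow. ∎

### B. Proof of Theorems 7 and 13

We use two standard results.

*Hoeffding and Hanson–Wright inequalities* [13]. Let $\xi_j$ be independent and centered with $|\xi_j|\le B$. For $p\ge2$, a vector $\boldsymbol z$, and a symmetric $M$ with zero diagonal,
$$\|\boldsymbol\xi^\top\boldsymbol z\|_{L^p}\lesssim\sqrt p\,B\|\boldsymbol z\|_2,\qquad\|\boldsymbol\xi^\top M\boldsymbol\xi\|_{L^p}\lesssim pB^2\|M\|_F.\tag{6}$$

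*Rosenthal–Pinelis inequality* [14]. For i.i.d. centered $Z_l$ and $p\ge2$,
$$\Big\|\sum_{l=1}^nZ_l\Big\|_{L^p}\lesssim\sqrt{pn}\,\|Z_1\|_{L^2}+p\,\big\|\max_l|Z_l|\big\|_{L^p}.$$
Bounding the maximum through its moment of order $p+\log n$ gives
$$\Big\|\frac1n\sum_{l=1}^nZ_l\Big\|_{L^p}\lesssim\sqrt{\frac pn}\,\|Z_1\|_{L^2}+\frac{p(p+\log n)}{n}\,\|Z_1\|_{\psi_1}.\tag{7}$$

*1) Removing overload.* By scaling, assume $\sigma=1$, and write $\Lambda=\Lambda_k(N)$. Whenever $x^2>H_1$, replace the output $(u,v)$ by $(x,x^2)$. This changes $\hat T$ with probability at most $2nmN^{-8}\le\delta/2$.

After this replacement, put $\xi_j=u_j-x_j$ and $\zeta_j=v_j-x_j^2$ for $j\in R$. Given $\boldsymbol x$, these pairs are independent and centered, and their components are bounded by $B=3H_1\asymp\log N$. By Lemma 6, $\nu_j=\mathbb E[\xi_j^2\mid\boldsymbol x]$ satisfies $\|\nu_j\|_{L^2}\lesssim\Lambda$, and $\mathbb E\zeta_j^2\lesssim\ell_J$.

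*2) Pointwise bound.* Let $e_s=\hat a_s-a_s$ and $L(\omega)=2\sum_{s=1}^{d-1}e_s\cos(2\pi s\omega)$. Fix $\omega$. Set $M_{ij}=\cos(2\pi s\omega)/|R_s|$ for $i,j\in R$ with $s=|i-j|\ge1$, and $M_{ij}=0$ otherwise. Then $\|M\|_F^2\le2\phi(R)$, and $L(\omega)$ is an average of $n$ independent copies of the centered variable
$$Z=\big(\boldsymbol x^\top M\boldsymbol x-\mathrm{tr}(MT)\big)+2\boldsymbol\xi^\top M\boldsymbol x+\boldsymbol\xi^\top M\boldsymbol\xi.$$

Definition 3, applied to $\boldsymbol z\boldsymbol z^\top$, gives $\|(\boldsymbol z^\top\boldsymbol x)^2\|_{L^p}\lesssim p\kappa\|\boldsymbol z\|_2^2$ for $p\ge1$. Conditioning on $\boldsymbol x$ and using Cauchy–Schwarz, we get
$$\mathbb E(\boldsymbol\xi^\top M\boldsymbol x)^2=\sum_j\mathbb E\big[\nu_j(M\boldsymbol x)_j^2\big]\lesssim\kappa\Lambda\|M\|_F^2,$$
$$\mathbb E(\boldsymbol\xi^\top M\boldsymbol\xi)^2=2\sum_{i\ne j}M_{ij}^2\,\mathbb E[\nu_i\nu_j]\lesssim\Lambda^2\|M\|_F^2.$$
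Hence $\|Z\|_{L^2}\lesssim(\kappa+\Lambda)\sqrt{\phi(R)}$.

Summing the bound on $(\boldsymbol z^\top\boldsymbol x)^2$ over the rows of $M$ shows that $\|M\boldsymbol x\|_2$ has $L^p$ norm at most $C\sqrt{p\kappa}\,\|M\|_F$. Applying (6) conditionally on $\boldsymbol x$ then gives $\|Z\|_{\psi_1}\lesssim(\kappa+B^2)\sqrt{\phi(R)}$.

Take $p=\log(18d/\delta)\lesssim\log N$. Since $n\ge\log^7N$, (7) yields
$$\|L(\omega)\|_{L^p}\lesssim(\kappa+\Lambda)\sqrt{\phi(R)\,p/n}.$$

*3) The diagonal.* The error $e_0$ is an average of copies of $m^{-1}\sum_{j\in R}(x_j^2-a_0+\zeta_j)$. This variable has $L^2$ norm at most $C(\kappa+\sqrt{\ell_J})/\sqrt m$ and $\psi_1$ norm at most $C(\kappa+B)/\sqrt m$. By (7),
$$\|e_0\|_{L^p}\lesssim\big(\kappa+\sqrt{\ell_J}\big)\sqrt{p/(nm)}.$$

*4) Uniform bound.* The norm of a Toeplitz matrix is at most the maximum modulus of its symbol, so $\|T-\hat T\|_2\le|e_0|+\sup|L|$. Bernstein's inequality $\sup|L'|\le2\pi d\sup|L|$ shows that $\sup|L|$ is at most twice the maximum of $|L|$ over $8d$ equally spaced points. Each of these $8d$ values, and $|e_0|$, exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. The total failure probability is at most $\delta/2$. Since $1/m\le\phi(R)$, Theorem 7 follows.

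For the quantizer of Theorem 13, (5) gives
$$\|\nu_j\|_{L^2}\le H_{J+1}+\sqrt2\sum_{i=1}^JH_i\ell_i^{-4}\lesssim\ell_{J+1}.$$
The same proof applies with $\ell_{J+1}$ in place of $\Lambda$ and with $e_0=0$. ∎

### C. Proof of Lemma 8

Let $V=\mathbb E\,u(Y)^2$ and $\nu=W(u^2)$. We have $|\mathbb Eu(Y)|\le1/N$ and $V\ge\|Wu\|_1^2\ge(\sqrt{2/\pi}-1/5)^2>1/3$. Hence $\mathrm{Var}\,u(Y)\ge V/2$, and it suffices to bound $V$ from below.

Put $A_i=\sqrt{\ell_i(N)}$. Since $V>1/3$, both claims are trivial when $A_{J+1}$ is bounded. We therefore assume that $A_{J+1}$ exceeds a large universal constant. Then
$$A_{i-1}=\exp(A_i^2/2)\qquad(1\le i\le J+1).$$
We may also assume
$$V\le A_J^{3/4},\tag{8}$$
because $A_J^{3/4}=\ell_J(N)^{3/8}\gtrsim\Lambda_k(N)\ge\ell_{J+1}(N)$.

*1) Good points.* The function $\nu/V+N|Wu-x|+N|Wv-x^2|$ has $\gamma$-integral at most $3$. (In part (a), omit all terms involving $v$.) The interval $[t-\frac12,t+\frac12]$ has $\gamma$-measure at least $ce^{-t^2}$. It therefore contains a point $x_t$ at which this function is at most $Ce^{t^2}$.

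For $1\le i\le J+1$ and $|t|\le A_i/10$, it follows that
$$\nu(x_t)\le CVe^{t^2}\le CVA_{i-1}^{1/50}=:B_i,\qquad|Wu(x_t)-x_t|+|Wv(x_t)-x_t^2|\le N^{-1/2}.\tag{9}$$
By (8),
$$B_{J+1}\le A_J^{4/5},\qquad B_i\le A_{i-1}^{1/40}\quad(1\le i\le J).\tag{10}$$

*2) Location of the levels.* Take $t=A_i/10$. Then $Wu(x_t)\ge A_i/20+1$, so $u$ takes a value above $A_i/20$. If $U$ is the smallest such value, then $Wu(x_t)\le A_i/20+\nu(x_t)/U$. This gives $U\le B_i$. The same argument applies on the negative side.

By (10), the $2J+2$ intervals $\pm(A_i/20,B_i]$, $1\le i\le J+1$, are disjoint. Each contains a value of $u$, and there are at most $2J+2$ outputs. We can therefore label *all* outputs as $i\pm$, with
$$u(i\pm)=\pm U_{i\pm},\qquad A_i/20<U_{i\pm}\le B_i.$$

Let $r_i=\max_\pm U_{(i+1)\pm}$ for $0\le i\le J$, and $b=\min_\pm U_{(J+1)\pm}$. No value of $u$ lies strictly between the two innermost levels, so $(u-U_{(J+1)+})(u+U_{(J+1)-})\ge0$. Taking expectations gives
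$$V\ge r_Jb-r_J/N\ge r_Jb/2,\qquad r_J\ge b>A_{J+1}/20.\tag{11}$$
This proves (a).

*3) The outer levels contribute little to $Wv$.* Now let $J\ge1$. Choose $c_0,c_1$ so that $\tilde v=v-c_1u-c_0$ vanishes at both outputs $(J+1)\pm$. Put
$$q(x)=x^2-c_1x-c_0,\qquad Q=1+|c_0|+|c_1|,\qquad\mu_{i\pm}=U_{i\pm}w_{i\pm}.$$
For $1\le i\le J$, define
$$s_{i\pm}=\tilde v(i\pm)/U_{i\pm},\qquad S_i=\max_\pm|s_{i\pm}|,\qquad F_i=s_{i+}\mu_{i+}+s_{i-}\mu_{i-}.$$
Then $Wu=\sum_{i=1}^{J+1}(\mu_{i+}-\mu_{i-})$ and $W\tilde v=\sum_{i=1}^JF_i$. We will show that the remainder
$$D=QN^{-1/2}+\sum_{j=1}^{J-1}S_jA_j^{-1/2}$$
is small compared with $Q$.

Fix $1\le i\le J$ and $|t|\le A_i/10$, and evaluate all functions at $x_t$. For $j<i$, (9) and (10) give $\mu_{j+}+\mu_{j-}\le20B_i/A_j\le A_j^{-1/2}$. Also $\sum_{j>i}(\mu_{j+}+\mu_{j-})\le r_i$, and $|W\tilde v-q|\le QN^{-1/2}$ by (9). Consequently,
$$|\mu_{i+}-\mu_{i-}-t|\le2r_i,\qquad|F_i-q|\le D+r_i\max_{i<j\le J}S_j,\tag{12}$$
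where an empty maximum is zero.

By (10), $3r_i\le A_i/10$. Let $\mu_\pm,F$ be the values of $\mu_{i\pm},F_i$ at $x_{3r_i}$, and let $\mu'_\pm,F'$ be their values at $x_{-3r_i}$. By (12), both $\eta=\mu_+-\mu_-$ and $\eta'=\mu'_--\mu'_+$ are at least $r_i$. The two linear equations for $s_{i\pm}$ have determinant
$$\mu_+\mu'_--\mu_-\mu'_+=\eta\mu'_-+\eta'\mu_-=\eta\mu'_++\eta'\mu_+>0.$$
Cramer's rule therefore gives $S_i\le\max\{|F|,|F'|\}/r_i$. At both points $|q|\le C(r_i^2+Qr_i)$, so (12) implies
$$S_i\le C(r_i+Q)+D+\max_{i<j\le J}S_j.\tag{13}$$

Since $r_i$ decreases with $i$, downward induction gives $S_i\le(J-i+1)\big(C(r_i+Q)+D\big)$. For $i<J$, we have $r_i\le A_i^{1/40}$ by (10). We also have $J-i+1\le A_i^{1/40}$, because $A_{j-1}\ge2^{40}A_j$ for $1\le j\le J$. Hence $S_i\le CA_i^{1/20}(Q+D)$ for $i<J$, and
$$D\le QN^{-1/2}+C(Q+D)\sum_{j=1}^{J-1}A_j^{-9/20}.$$
Both $N^{-1/2}$ and the last sum tend to zero as $A_{J+1}\to\infty$, uniformly in $J$. We may thus assume that $D/Q$ is below any fixed constant.

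*4) The four inner levels.* Write $S=S_J$ and $U=\min_\pm U_{J\pm}>A_J/20$. For $i=J$, (12) and (13) read
$$|F_J(x_t)-q(x_t)|\le D\quad(|t|\le A_J/10),\qquad S\le C(r_J+Q).$$

The points $x_{-2},x_0,x_2$ lie in $[-3,3]$ and are at least $1$ apart. At each of them, $|F_J|\le S\nu/U\le CSV/U$. Lagrange interpolation gives $Q\le C(SV/U+D)$. Absorbing $D$, we obtain
$$1\le Q\le CSV/U.\tag{14}$$
By (8), $V/U\le20A_J^{-1/4}$ is small. Substituting (14) into the bound on $S$ therefore gives $S\le Cr_J$.

Next take $t\in\{0,\pm A_J/10\}$. One of $\mu_{J\pm}(x_t)$ is at most $U$. By (12), the other is at most $U+A_J/10+2r_J\le CU$. Thus $|q(x_t)|\le CSU+D\le CSU$, where we used $D\le Q$ and (14). The quadratic $q$ is monic, so its second divided difference at these three points equals $1$. This forces
$$A_J^2\le CSU.\tag{15}$$

Multiplying (14) by (15), and then using (11), yields
$$A_J^2\le CS^2V\le Cr_J^2V\le CV^3/b^2\le CV^3/A_{J+1}^2.$$
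Hence $V^3\gtrsim\ell_J(N)\,\ell_{J+1}(N)$, which proves (b). ∎

### D. Proof of Lemma 9

*1) Duality.* Fix a quantizer $W$, a subspace $\mathcal F\subset L^1(\gamma)$ and $\lambda>0$. Define the seminorm
$$\rho(f)=\inf_{u,\ g\in\mathcal F}\big\{\|Wu+g-f\|_1+\lambda\|u(Y)\|_{L^2}\big\}$$
on $L^1(\gamma)$. We claim that for each $f$ there is a function $h$ with
$$|h|\le1,\qquad\int gh\,d\gamma=0\ \ (g\in\mathcal F),\qquad\big\|\mathbb E[h(X)\mid Y]\big\|_{L^2}\le\lambda,\qquad\int fh\,d\gamma=\rho(f).\tag{16}$$

By the Hahn–Banach theorem, some linear functional is bounded in modulus by $\rho$ and equals $\rho(f)$ at $f$. Since $\rho\le\|\cdot\|_1$, it is represented by a function $h$ with $|h|\le1$. It vanishes on $\mathcal F$ because $\rho$ does. Finally, for $u(Y)=\mathbb E[h(X)\mid Y]$,
$$\|u(Y)\|_{L^2}^2=\int h\,Wu\,d\gamma\le\rho(Wu)\le\lambda\|u(Y)\|_{L^2}.$$
This proves the claim.

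*2) Proof of (a).* Let $\tau=3\sqrt\epsilon$. For $j\in R$, let $\rho_j$ be the value of $\rho(x)$ for $W_j$, with $\mathcal F$ the constants and $\lambda=\tau/\sqrt{V_0}$. If some $\rho_j<\tau$, then absorbing the constant $g$ into $u$ proves (a).

Suppose instead that all $\rho_j\ge\tau$. Scaling down the functions in (16) gives $h_j$ with
$$|h_j|\le1,\qquad\int h_j\,d\gamma=0,\qquad\int xh_j\,d\gamma=\tau,\qquad\eta_j:=\mathbb E\,g_j(Y)^2\le\tau^2/V_0,$$
where $g_j(Y)=\mathbb E[h_j(X)\mid Y]$ under $W_j$. For $j\notin R$, let $h_j$ be any one of these functions.

Let $d'=\lfloor(d-1)/2\rfloor\ge\max\{4,\sqrt d\}$. For $1\le r\le d'$ and $\Phi$ uniform on $[0,2\pi)$, put $z_j=d^{-1/2}\cos(2\pi rj/d+\Phi)$, so that $\sum_jz_j^2=1/2$. Define the law $P_r$ by
$$\frac{dP_r}{d\gamma^{\otimes d}}(\boldsymbol x)=\mathbb E_\Phi\prod_{j=1}^d\big(1+z_jh_j(x_j)\big).$$
Its marginals equal $\gamma$, since $\mathbb Ez_j=0$. If $\boldsymbol z'$ is an independent copy of $\boldsymbol z$, then
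$$1+\chi^2(P_r\,\|\,\gamma^{\otimes d})=\mathbb E\prod_j\Big(1+z_jz_j'\int h_j^2\,d\gamma\Big)\le e^{1/2}<2.$$
For $i\ne j$, we have $\mathbb E_{P_r}[x_ix_j]=\tau^2\mathbb E[z_iz_j]$. The covariance of $P_r$ is thus
$$T_r=\Big(1-\frac{\tau^2}{2d}\Big)I_d+\frac{\tau^2}{4}\Pi_r,\qquad(\Pi_r)_{ij}=\frac2d\cos\frac{2\pi r(i-j)}{d}.$$
Hence $P_r\in\mathcal G_1$. The matrices $\Pi_r$ are orthogonal projections with mutually orthogonal ranges, so $\|T_r-T_{r'}\|_2=9\epsilon/4>2\epsilon$ for $r\ne r'$. An $\epsilon$-accurate estimator therefore identifies $r$ with probability at least $3/4$.

One quantized sample has likelihood ratio $\mathbb E_\Phi\prod_{j\in R}(1+z_jg_j(y_j))$ with respect to quantized white noise. The second moment of this ratio is
$$\mathbb E\prod_{j\in R}(1+\eta_jz_jz_j')\le\mathbb E\exp\Big(\sum_{j\in R}\eta_jz_jz_j'\Big)\le e^{\Theta^2/2},\qquad\Theta=\frac{m\tau^2}{dV_0}=\frac9{19}\sqrt{\frac{\log d}{n}}.$$
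The first inequality uses $\eta_j\le1$, which makes the factors nonnegative. The second holds because the exponent is a symmetric random variable bounded in modulus by $\Theta$.

Since $\mathrm{KL}\le\log(1+\chi^2)$, the divergence of $n$ quantized samples from quantized white noise is at most $n\Theta^2/2<\frac18\log d\le\frac14\log d'$. By Fano's inequality, the average probability of identifying $r$ is less than $\frac14+\log2/\log d'\le\frac34$. This contradiction proves (a).

*3) Proof of (b).* Apply (16) with $f=x^2$, $\mathcal F=\mathrm{span}\{1,x\}$ and $\lambda=\sqrt{d/(2nm)}$. Let $P$ have i.i.d. entries with $\gamma$-density $1+h/\sqrt{2d}$. It has mean zero and covariance $(1+\rho(x^2)/\sqrt{2d})I_d$. It belongs to $\mathcal G$ because $(1+\frac1{2d})^d<2$.

The divergence between the quantized data under $P$ and under $\mathcal N(0,I_d)$ is at most $nm\lambda^2/(2d)=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Accuracy under both laws then forces $\rho(x^2)/\sqrt{2d}\le2\epsilon$, so $\rho(x^2)<3\epsilon\sqrt d$.

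Thus there are $v,\beta,\beta_0$ with
$$\|Wv+\beta x+\beta_0-x^2\|_1\le3\epsilon\sqrt d,\qquad\|v(Y)\|_{L^2}\le3\epsilon\sqrt d/\lambda\le5\epsilon\sqrt{nm}.$$
Integrating $Wv+\beta x+\beta_0-x^2$ against $\mathrm{sign}(x)\,d\gamma$ gives $|\beta|\sqrt{2/\pi}\le3\epsilon\sqrt d+5\epsilon\sqrt{nm}$. Absorbing $\beta_0$ into $v$ completes the proof. ∎

### E. Proof of Theorem 14

Let $g_0,g_1,\dots$ be the coefficients of $Wu$ in the orthonormal Hermite basis. Changing the sign of $u$ does not change the estimator, so we assume $g_1\ge0$.

For $\theta\in\{0,\frac12,1\}$, take $T=\mathrm{Toep}(1,0,\dots,0,\theta)$. This matrix is positive semidefinite and has norm at most $2$. Mehler's formula gives
$$\mathbb E\hat a_{d-1}=G(\theta):=\sum_{r\ge0}g_r^2\theta^r,$$
and the hypothesis gives $|G(\theta)-\theta|\le\epsilon$. Hence $g_0^2\le\epsilon$ and
$$\tfrac12\sum_{r\ge2}g_r^2\le G(0)-2G(\tfrac12)+G(1)\le4\epsilon.$$
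The value at $\theta=1$ now shows that $(g_1-1)^2\le|g_1^2-1|\le10\epsilon$. Therefore $\|Wu-x\|_1\le\sqrt{19\epsilon}\le\epsilon^{1/4}$. By Lemma 8(a) and (2), $\mathrm{Var}\,u(Y)\gtrsim\ell_{J+1}(1/\epsilon)$.

Now let $T=I_d$, so that all outputs are independent. The products $(u(y_i)-g_0)(u(y_j)-g_0)$ for distinct pairs are uncorrelated with each other and with every single $u(y_j)$. Thus $\mathrm{Var}(\hat a_s)\ge(\mathrm{Var}\,u(Y))^2/(n|R_s|)$. The operator norm dominates the Euclidean norm of the first row, so
$$\epsilon^2\ge\sum_{s=1}^{d-1}\mathrm{Var}(\hat a_s)\gtrsim\ell_{J+1}(1/\epsilon)^2\,\frac{\phi(R)}{n}.\qquad∎$$
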